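# Isoperimetric Minimax Rates for Off-policy Evaluation on Grids with Local Overlap and Exogenous Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a policy can be evaluated from $S$ independent days of data on a square or hexagonal grid of $R$ interfering regions. Each region has a finite endogenous state and an exogenous covariate, drawn independently and uniformly from $[0,1]^M$. The one-step kernels are local, permutation invariant and $\beta$-smooth, shocks are independent, and overlap is required only for one neighborhood at a time. For a fixed discount factor below one and $R$ at most polynomial in $S$, we construct an estimator with error of order
$$R\,\max_{k\ge1}\,(RS^k)^{-\beta k/(2\beta k+Me_k)} .$$
Here $e_k=4k-2-\lceil\sqrt{8k-4}\rceil$ on the square grid and $e_k=6k-3-\lceil\sqrt{12k-3}\rceil$ on the hexagonal grid. We prove a matching lower bound, with no logarithmic gap, under a known cluster-randomized design, once the grid, horizon, state space and overlap constant exceed fixed thresholds. Under independent fair-coin treatments, the lower bound holds up to a factor $\exp\{O(\sqrt{\log S})\}$ if the horizon and the side of the grid also exceed a multiple of $\sqrt{\log S}$.

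## 1 Introduction

### 1.1 Background

A ride-sharing platform divides a city into regions and randomizes subsidies across them. It then wants to know what a new subsidy policy would earn. Because drivers move, each region's outcome and next state depend on the adjacent regions.

Dai et al. (2024) model this dependence through permutation invariant functions of the neighbors, and they run their experiments on square and hexagonal grids. With $N$ neighbors, horizon $T$ and a neighborhood-level concentration coefficient $\kappa$, their Corollary 3 bounds the evaluation error by a term of order
$$\kappa TR\,S^{-\beta/\{2\beta+(M+1)(N+1)\}}.\tag{1}$$
The exponent comes from regression, and their minimax theorem also concerns the regression function. This leaves open the best rate for the policy value.

The proof of (1) also treats a region's Q-function as a function of its own neighborhood. Local transitions do not imply this, since influence can travel one region farther at each step. We therefore ask what the one-step assumptions alone allow.

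The difficulty is that nearby regions read some of the same covariates. The joint law of their next states then involves the integral of a product of their kernels. Local overlap ensures that the experiment shows each kernel in the configuration that the target policy needs, but two such kernels may never be seen on the same day. Their product must be assembled from different days, at a cost that grows with the number of shared covariates. Finding the hardest cluster of regions is thus an isoperimetric problem.

### 1.2 Related Works

#### 1.2.1 Off-policy Evaluation

Shi et al. (2023) and Dai et al. (2024) handle spatio-temporal interference through local Q-functions and density ratios. General efficiency theory (Kallus and Uehara, 2020) uses the ratio for the full state, which can be enormous or undefined under local overlap. The closest coverage conditions are those for factored Markov decision processes, where Hallak et al. (2015) and Uehara and Sun (2022) require coverage of each factor's parents. Those results give upper bounds for finite-valued factors. We know of no earlier sharp nonparametric rate for the value under such coverage.

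#### 1.2.2 Nonlinear Functionals

Quadratic and other smooth integral functionals in dimension $D$ have the minimax exponent $\min\{1/2,4\beta/(4\beta+D)\}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). For bounded $R$, our terms $k=1,2$ give this exponent with $D=Me_2$. In our problem, terms with $k\ge3$ can dominate.

Expanding around a pilot estimate and dropping selected combinations of resolutions are ideas of Kerkyacharian and Picard (1996) and Robins et al. (2008). The use of separate folds for separate factors follows Newey and Robins (2018).

#### 1.2.3 Isoperimetry and Information Percolation

The smallest vertex boundaries on these grids are known (Wang and Wang, 1977; Vainsencher and Bruckstein, 2008; Fülep and Sieben, 2010). We include a proof because we need an additional property of the minimizers. Our lower bound replaces noisy observations by erased ones, a device taken from Polyanskiy and Wu (2020).

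### 1.3 Contributions

All results concern the model of Section 2, in which the continuous covariates are exogenous and have a known law. They assume $R\le S^\rho$ for an arbitrary fixed $\rho$.

First, we give an estimator that attains the rate in the abstract under every design with local overlap, with at most polynomial dependence on the horizon. Second, we show that this rate is optimal jointly in $R$ and $S$, for a fixed discount factor and a sufficiently large grid, horizon, state space and overlap constant. The lower bound is exact up to constants for a cluster-randomized design. For the Bernoulli design used by Dai et al., it is exact up to $S^{o(1)}$ when the horizon and the side of the grid exceed a multiple of $\sqrt{\log S}$.

For example, take a hexagonal grid of fixed size with $M=2$ and Lipschitz kernels. The expression (1) has exponent $1/23$, while the optimal exponent in our model is $1/3$. On the square grid there is a second elbow, below which clusters of three regions set the rate. Larger clusters take over as the city grows.

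### 1.4 Paper Outline

Section 2 states the model and Section 3 constructs the estimator. Section 4 presents the bounds, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Spatio-temporal Interference on a Grid

The regions are the points of $\{1,\dots,l\}^2$, so $R=l^2$. On the square grid, neighbors differ by $\pm(1,0)$ or $\pm(0,1)$, and $N=4$. The hexagonal grid also allows $\pm(1,1)$, and $N=6$. The neighborhood $\mathcal N^*(i)$ consists of $i$ and its neighbors.

At time $t$, region $i$ has a treatment $A_{i,t}\in\{0,1\}$, an outcome $Y_{i,t}\in[-1,1]$ and a confounder $X_{i,t}=(W_{i,t},U_{i,t})$. The state $W_{i,t}$, such as a supply level, lies in a set $\mathcal W$ of size $q$. The covariate $U_{i,t}$, such as a demand shock, lies in $[0,1]^M$. We call $c=(i,t)$ a *cell*, and write
$$Z_c=(W_{v,t},A_{v,t})_{v\in\mathcal N^*(i)},\qquad \mathbf U_c=(U_{v,t})_{v\in\mathcal N^*(i)}.$$
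The responses of the cell are $O_c^w=\mathbb I(W_{i,t+1}=w)$ for $w\in\mathcal W$, and $O_c^*=Y_{i,t}$.

**Assumption 1 (Local dynamics).** The initial state $W_{\cdot,1}$ is nonrandom. At each time $t$, the $U_{i,t}$ are i.i.d. uniform and independent of the past, which includes $W_{\cdot,t}$. Given the past and $(X_{\cdot,t},A_{\cdot,t})$, the pairs $(W_{i,t+1},Y_{i,t})$ are independent across regions, and $O_c^w$ has mean $f_c^w(Z_c,\mathbf U_c)$ for each $w\in\mathcal W\cup\{*\}$. Each $f_c^w$ is invariant under permutations of the neighbors' confounder-treatment pairs.

**Assumption 2 (Smoothness).** For some $\Lambda\ge1$, the partial derivatives of each $f_c^w(z,\cdot)$ of order less than $\beta$ are bounded by $\Lambda$. Those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$.

The data are $S\ge2$ independent days of length $T$, generated under a behavior policy $b$. The known target policy sets $A_{i,t}=\pi_i(X_{i,t})$, where the $\pi_i$ are measurable. For $0<\gamma\le1$, its value is
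$$J_\gamma(\pi)=\sum_{i=1}^R\sum_{t=1}^T\gamma^t\,\mathbb E^\pi Y_{i,t}.$$

**Assumption 3 (Local overlap).** The behavior policy draws $A_{\cdot,t}$ using the past and external randomization, without using $U_{\cdot,t}$. If $\mathbb P^\pi(Z_c=z)>0$, then $\mathbb P^b(Z_c=z)\ge1/\kappa$.

Assumption 3 bounds the density ratio of $(Z_c,\mathbf U_c)$ by $\kappa$. It therefore implies the concentration condition of Dai et al., with the time-$t$ behavior law in place of a stationary law. We allow the kernels to vary with both region and time.

## 3 A Higher-order Estimator for Policy Evaluation

### 3.1 Shared Covariates

For a finite set $B$ of regions, let $\mathcal N^*(B)=\bigcup_{a\in B}\mathcal N^*(a)$ and $B_v=B\cap\mathcal N^*(v)$. The number of repeated uses of covariates within $B$ is
$$e(B)=\sum_{a\in B}|\mathcal N^*(a)|-|\mathcal N^*(B)|=\sum_v(|B_v|-1)_+ .$$
For a set of cells, $e(B)$ is the sum of this quantity over the time slices. Put
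$$e_k=\begin{cases}4k-2-\lceil\sqrt{8k-4}\,\rceil&\text{(square: }0,2,5,8,12,\dots),\\[2pt]6k-3-\lceil\sqrt{12k-3}\,\rceil&\text{(hexagonal: }0,4,9,14,19,\dots).\end{cases}$$
Two points of the infinite lattice are *linked* if their neighborhoods share exactly $e_2$ points. This means adjacent on the hexagonal lattice, and adjacent or diagonal on the square lattice.

**Lemma 1 (Isoperimetry).** Every set of $k$ regions has $e(B)\le e_k$. On the infinite lattice, equality holds for some connected set $B$ containing the origin $o$, such that every nonempty $B_v$ is connected by links. For $k\le3$, this set lies in $\mathcal N^*(o)$.

Our rate per region is
$$\delta=\max_{k\ge1}\delta_k,\qquad \delta_k=(RS^k)^{-\beta k/(2\beta k+Me_k)}.\tag{2}$$
We have $\delta_1=(RS)^{-1/2}$ and $\delta_k\le S^{-\beta k/(2\beta+MN)}$. So for $R\le S^\rho$, the maximum is attained at some $k\le k_0=\lceil(1+\rho)(2\beta+MN)/(2\beta)\rceil$.

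### 3.2 The Estimator

Let $\Pi_\nu$ be the $L_2$ projection onto functions of $\mathbf U_c$ that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-\nu}$. Let $D_0=\Pi_0$ and $D_\nu=\Pi_\nu-\Pi_{\nu-1}$. The same symbols denote the integral kernels of these operators.

Set $m=\lceil2(1+\rho)(\beta+7M)/\beta\rceil$. Split the days into folds $0,\dots,m$ of size $n=\lfloor S/(m+1)\rfloor$, and let $n'=\lfloor n/(8\kappa)\rfloor$. Write $\mathbb P_{a,c,z}$ for the average over the first $n'$ days of fold $a$ on which $Z_c=z$.

**Step 1: a pilot.** Call $z$ *frequent* at $c$ if it occurs on at least $n/(2\kappa)$ days of fold 0. Choose $\nu_0$ with $2^{\nu_0}\asymp S^{1/\{4(\beta+7M)\}}$. For frequent $z$, let
$$\widehat f_c^w(z,u)=\mathbb P_{0,c,z}\big[\Pi_{\nu_0}(u,\mathbf U_c)\,O_c^w\big].$$
For other $z$, let $\widehat f$ describe a uniform next state and a zero outcome. Define $\Delta=f-\widehat f$ at frequent configurations and $\Delta=0$ elsewhere.

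**Step 2: an expansion.** The backward cone of $(i,t)$ is $\mathcal C=\{(v,s):1\le s\le t,\ \mathrm{dist}(i,v)\le t-s\}$. It has at most $4t^3$ cells. By Assumption 1,
$$\mathbb E^\pi Y_{i,t}=\Phi_{i,t}(f):=\int\sum_{(w_c)}\prod_{c\in\mathcal C}f_c^{w_c}(z_c,\mathbf u_c)\,du .$$
Here $w_{(i,t)}=*$ and the other $w_c$ range over $\mathcal W$. Each $z_c$ is determined by the initial state, the earlier $w$'s, the covariates $u$ and the policy $\pi$. Multiplying out gives
$$\Phi_{i,t}(\widehat f+\Delta)=\sum_{B\subseteq\mathcal C}\ \sum_{(z_c,w_c)_{c\in B}}\int G(u)\prod_{c\in B}\Delta_c^{w_c}(z_c,\mathbf u_c)\,du .\tag{3}$$
The weight $G$ is the sum, over the remaining $w$'s, of $\prod_{c\notin B}\widehat f_c^{w_c}$ times the indicator that the cells of $B$ have the specified configurations. It is known once the pilot is known.

**Step 3: corrections.** Consider a term of (3) with $B=\{c_1,\dots,c_k\}$, $1\le k\le m$, and frequent configurations. Denote its factors by $\Delta_1,\dots,\Delta_k$. Estimate $D_\nu\Delta_a$ from fold $a$ by
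$$\widehat\Delta_{a,\nu}(u)=\mathbb P_{a,c_a,z_{c_a}}\Big[D_\nu(u,\mathbf U_{c_a})\big\{O_{c_a}^{w_{c_a}}-\widehat f_{c_a}^{w_{c_a}}(z_{c_a},\mathbf U_{c_a})\big\}\Big].$$
For a vector of levels $\boldsymbol\nu\in\{0,1,\dots\}^B$, put $|\boldsymbol\nu|=\sum_c\nu_c$ and
$$E(\boldsymbol\nu)=\sum_{s\ge1}e(\{c:\nu_c\ge s\}),\qquad \sigma(\boldsymbol\nu)=\Big(\frac{2^{ME(\boldsymbol\nu)}}{RS^{|B|}}\Big)^{1/2}.$$
We *retain* $\boldsymbol\nu$ if $\sigma(\boldsymbol\nu_{B'})\le2^{-\beta|\boldsymbol\nu_{B'}|}$ for every nonempty $B'\subseteq B$. The conditions for singletons leave only finitely many vectors. The term is estimated by
$$\sum_{\boldsymbol\nu\text{ retained}}\int G(u)\prod_{a=1}^k\widehat\Delta_{a,\nu_a}(\mathbf u_{c_a})\,du .\tag{4}$$

Add all these corrections to $\Phi_{i,t}(\widehat f)$, sum over $i$, and clip the result to $[-R,R]$. Call it $\widehat J_t$, and set $\widehat J_t=0$ if a required average is unavailable. The estimator is $\widehat J=\sum_t\gamma^t\widehat J_t$.

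## 4 Theoretical Results

Let $\mathfrak R(b,\pi)=\inf_{\widetilde J}\sup\mathbb E|\widetilde J-J_\gamma(\pi)|$, where the supremum is over all environments satisfying Assumptions 1–3. The estimators in the infimum may use $b$.

### 4.1 Convergence Rate

**Theorem 1 (Upper bound).** Suppose that Assumptions 1–3 hold and $R\le S^\rho$. There is a constant $C$, depending only on $(M,\beta,\Lambda,q,\kappa,\rho)$, such that
$$\mathbb E|\widehat J-J_\gamma(\pi)|\le C\Big(\sum_{t=1}^T\gamma^tt^C\Big)R\delta .$$

For fixed $\gamma<1$, this is $O(R\delta)$ uniformly in $T$.

### 4.2 Minimax Optimality

Label each region by its coordinates modulo $\ell=k_0+4$. At each time, the *patch design* independently draws one of the $\ell^2$ labels uniformly. It treats exactly the neighborhoods of the regions with that label.

**Theorem 2 (Lower bound).** There are constants $C_0,c>0$, depending only on $(M,\beta,\rho)$, with the following property. Let $b$ be the patch design and let $\pi$ treat every region. If $\min(q,\kappa,T,R)\ge C_0$ and $R\le S^\rho$, then
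$$\mathfrak R(b,\pi)\ge c\,\gamma^{C_0}R\delta .$$

The patch design never treats two adjacent neighborhoods completely at once. Under independent treatments, the dynamics can produce nearly the same exclusion.

**Theorem 3 (Bernoulli design).** There are constants $C_0,c>0$, depending only on $(M,\beta,\rho)$, with the following property. Let $b$ assign independent Bernoulli$(1/2)$ treatments, let $\pi$ treat every region, and put $L=\lceil\sqrt{\log_2(16RS)}\rceil$. If $\min(q,\kappa)\ge C_0$, $\min(T,l)\ge C_0L$ and $R\le S^\rho$, then
$$\mathfrak R(b,\pi)\ge c\,\gamma^{C_0L}L^{-1}R\delta .$$

Both lower bounds apply to every model that contains ours. The hard instances are permutation invariant because the state carries the label. Theorem 1 does not use permutation invariance, so that property does not change the rate here.

The hard instances for $k\ge2$ have a Q-function that depends on more than one neighborhood. They satisfy the one-step assumptions above, but not the Bellman smoothness condition under which (1) is stated.

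### 4.3 Small and Large Cities

In both corollaries, $\gamma<1$ and the model constants are fixed, and the conditions of Theorem 2 hold. Hence $\mathfrak R(b,\pi)\asymp R\delta$.

**Corollary 1 (Fixed grid).** For fixed $R$, we have $\mathfrak R(b,\pi)\asymp S^{-\alpha}$, with $\alpha$ as follows.

| Grid | Smoothness | $\alpha$ | Hardest cluster |
|---|---|---|---|
| Hexagonal | $\beta\ge M$ | $1/2$ | one region |
| Hexagonal | $\beta\le M$ | $\beta/(\beta+M)$ | adjacent pair |
| Square | $\beta\ge M/2$ | $1/2$ | one region |
| Square | $M/6\le\beta\le M/2$ | $2\beta/(2\beta+M)$ | adjacent pair |
| Square | $\beta\le M/6$ | $9\beta/(6\beta+5M)$ | L-shaped triple |

**Corollary 2 (Growing grid).** Let $R\asymp S^r$ for a fixed $r>0$. The parametric rate $\sqrt{R/S}$ is attainable if and only if $\beta\ge(1+r)M$ on the hexagonal grid, or $\beta\ge(1+r)M/2$ on the square grid. In general $\mathfrak R(b,\pi)/R\asymp R^{-a(r)}$, where $a(r)\to\beta/(2\beta+MN)$ as $r\to\infty$.

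Thus no finite smoothness gives the parametric rate at all polynomial city sizes.

## 5 Discussion

In this model, local overlap allows evaluation at a much faster rate than regression. The remaining loss is set by the covariates that a cluster of regions shares. Three questions remain open.

**(i) Endogenous continuous states.** Theorem 1 uses the known law of the continuous covariates. If that law is unknown or responds to treatment, our lower bounds still apply, but we have not shown that they can be attained.

**(ii) Other graphs.** The proof of Theorem 2 uses specific properties of the two isoperimetric profiles. We do not claim that the analogue of (2) is sharp on every graph.

**(iii) Horizon and computation.** We have not optimized the power of $t$ in Theorem 1 or the subpolynomial loss in Theorem 3. We also make no claim that (4) can be computed efficiently.

# Appendix

## A Definitions and Notation

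The constants $C$ and $c$ may change from line to line. They depend only on the parameters named in the theorem being proved. Distances and balls refer to the graph metric, and a *ring* is the set of points at a given distance from $o$. The ring of radius $r\ge1$ has $Nr$ points, and $N$ equally spaced ones among them are corners. Mutual information $I$ is measured in nats.

## B Proof of Lemma 1

Restricting to a finite grid only removes terms from $\sum_v(|B_v|-1)_+$, so we work on the infinite lattice. There $e(B)=Nk-p$, where $p=|\mathcal N^*(B)|-k$.

We use one elementary fact. Adding a segment $\{0,x\}$ to a finite set increases its size by at least the number of lines parallel to $x$ that meet it. It also increases the line count in any other direction by at least one.

**Square lattice.** Let $A$ be a nonempty set of one chessboard color. Its neighbors form a translate of $A+\{0,(1,1)\}+\{0,(1,-1)\}$. The two diagonal line counts of $A$ have product at least $|A|$, so $A$ has at least $(\sqrt{|A|}+1)^2$ neighbors.

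Let the color classes of $B$ have sizes $x^2\ge y^2$, with $x,y\ge0$. If $x-y<1$, then $y>0$ and
$$p\ge2+2(x+y)\ge2+2\sqrt{2k-1}.$$
If $x-y\ge1$, use $p\ge(x+1)^2-y^2$. For fixed $x^2+y^2=k$, this bound increases with $x$, and it equals $2+2\sqrt{2k-1}$ when $x-y=1$.

**Hexagonal lattice.** Here $\mathcal N^*(B)=B+\{0,(1,0)\}+\{0,(0,1)\}+\{0,(-1,-1)\}$. Let $n_1,n_2,n_3$ count the values of $x$, $y$ and $x-y$ on $B$, and let $n_+$ be their sum. Then $p\ge n_++3$. By symmetry we may take $n_1\le n_2\le n_3$.

The product of the $x$-values and the $y$-values splits into $n_1$ hook-shaped chains, of lengths $n_1+n_2+1-2j$ for $1\le j\le n_1$, along which $x-y$ is strictly monotone. Each chain contains at most $n_3$ points of $B$. Put $d=n_1+n_2-n_3$. If $d\ge0$, then
$$k\le n_1n_2-\lfloor d^2/4\rfloor\le\frac{n_+^2-2\sum_in_i^2+1}{4}\le\frac{n_+^2+3}{12}.$$
If $d<0$, then $k\le n_1n_2\le n_+^2/16$. In both cases $p\ge3+\sqrt{12k-3}$.

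**Equality.** Let $B$ be the ball of radius $r$ together with $j$ consecutive points of the next ring, starting just after a corner, where $0\le j<N(r+1)$. Every size $k$ arises in this way. The quantity under the square root in $e_k$ equals $N^2(r+\frac12)^2+2Nj$. If $j=0$, then $p=N(r+1)$, and equality holds.

If $j>0$, the arc contains $i=\lfloor j/(r+1)\rfloor<N$ corners. A corner has three outward neighbors, any other point has two, and consecutive points share one. Hence $p\le N(r+1)+i+1$. Equality follows because
$$\{N(r+\tfrac12)+i\}^2<N^2(r+\tfrac12)^2+2Nj .$$

**Connectivity of $B_v$.** This is immediate if $v\in B$. Otherwise $v$ is at distance at least $r+1$ from $o$.

On the square lattice, one of any two opposite neighbors of $v$ is farther out than $v$, and so is not in $B$. Any two points of $B_v$ are therefore linked.

On the hexagonal lattice, $v$ has one inward neighbor or two adjacent ones. Each neighbor of $v$ in its own ring is adjacent to an inward neighbor. If $v$ is in ring $r+1$, its inward neighbors belong to $B$. If $v$ is farther out, only its inward neighbors can belong to $B$. In either case $B_v$ is connected or empty. ∎

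## C Proof of Theorem 1

It suffices to show, for each $t$, that
$$\mathbb E\Big|\widehat J_t-\sum_i\mathbb E^\pi Y_{i,t}\Big|\le Ct^CR\delta.\tag{5}$$
Let $\varepsilon=C_12^{-\beta\nu_0}$ for a large constant $C_1$. Since $\delta\ge S^{-(1+\rho)/2}$, clipping gives (5) if $S$ is bounded or if $4t^3\varepsilon>1$. We may therefore assume that $S$ is large and $4t^3\varepsilon\le1$.

### C.1 Error Decomposition

Within a fold, let $\mathcal F_s$ contain the past at time $s$ and the treatments $A_{\cdot,s}$, but not $U_{\cdot,s}$. For a cell $c$ at time $s$, the days used by $\mathbb P_{a,c,z}$ are determined by $\mathcal F_s$. Given $\mathcal F_s$, these days are independent and their covariates $\mathbf U_c$ are uniform.

Consider the event that the following hold for all cells up to time $t$:

- every configuration reachable under $\pi$ is frequent;
- every frequent configuration has behavior probability at least $1/(4\kappa)$;
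- $\|\Delta\|_\infty\le\varepsilon$.

This event fails with probability at most $CS^Ce^{-c\sqrt S}$. For the first two statements, use Assumption 3 and Hoeffding's inequality. For the third, Taylor's theorem gives $\|f-\Pi_\nu f\|_\infty\le C2^{-\beta\nu}$. In a bounded basis on each cube, every coefficient of the pilot averages $n'$ conditionally independent terms bounded by $C2^{7M\nu_0}$. It deviates from its mean by more than $2^{-\beta\nu_0}$ with probability at most $2e^{-c\sqrt S}$. A union bound proves the claim.

Condition on a fold 0 for which this event holds. Then all required averages in the other folds are available, except with probability $CS^Ce^{-cS}$. After clipping, both exceptional events contribute $O(R\delta)$ to (5).

The kernels $\widehat f+\Delta$ and $f$ agree at reachable configurations, so (3) equals $\mathbb E^\pi Y_{i,t}$. Summing over the $w$'s backward in time gives
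$$\|G\|_\infty\le(1+q\varepsilon)^{4t^3}\le e^q .$$
We also have
$$\|D_\nu\Delta\|_\infty\le C2^{-\beta\nu}\quad\text{for all }\nu.\tag{6}$$
For $\nu\le\nu_0$, this follows from $\|\Delta\|_\infty\le\varepsilon$. For $\nu>\nu_0$, it follows from $D_\nu\widehat f=0$.

By the choice of $m$, the terms of (3) with $|B|>m$ total at most
$$e^q\sum_{k>m}\frac{(Ct^3\varepsilon)^k}{k!}\le C(t^3\varepsilon)^{m+1}\le Ct^C\delta .$$
At most $Ct^{3m}$ terms remain for each region.

### C.2 A Summation Bound

**Lemma 2.** For every set $B$ of $k$ cells with $2\le k\le m$,
$$\sum_{\boldsymbol\nu}\min\{2^{-\beta|\boldsymbol\nu|},\sigma(\boldsymbol\nu)\}\le C\delta .$$

*Proof.* Let $\eta=\max_{j\le k}e_j/j>0$ and $\vartheta=\beta/(2\beta+M\eta)$. Applying Lemma 1 to each time slice gives $e(B')\le\eta|B'|$ for all $B'\subseteq B$. Hence $E(\boldsymbol\nu)\le\eta|\boldsymbol\nu|$.

Suppose first that $\eta=e_j/j$ for some $j<k$. Put $\zeta=1/(\rho+k)$ and $\lambda=2\vartheta(1-\zeta)$. The inequality $\min(x,y)\le x^{1-\lambda}y^\lambda$ bounds the summand by
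$$2^{-\beta\zeta|\boldsymbol\nu|}(RS^k)^{-\vartheta(1-\zeta)}.$$
Since $(RS^k)^\zeta\le S$, the sum is at most $C(RS^{k-1})^{-\vartheta}\le C\delta_j$.

Otherwise, $d=\eta-\max_{j<k}e_j/j$ is positive. Let $y=\max_c\nu_c-\min_c\nu_c$. Exactly $y$ of the level sets defining $E(\boldsymbol\nu)$ are nonempty and proper, so $E(\boldsymbol\nu)\le\eta|\boldsymbol\nu|-dy$. At most $(y+1)^k$ vectors have given values of $|\boldsymbol\nu|$ and $y$. For $A\ge1$, summing two geometric series gives
$$\sum_{x\ge0}\min\{2^{-\beta x},\,2^{M\eta x/2}A^{-1/2}\}\le CA^{-\vartheta}.$$
Take $A=RS^k2^{Mdy}$ and sum over $y$. The total is at most $C(RS^k)^{-\vartheta}=C\delta_k$. ∎

### C.3 Approximation Error

Expand each factor as $\Delta_a=\sum_\nu D_\nu\Delta_a$. By (6), the term indexed by $\boldsymbol\nu$ is at most $C2^{-\beta|\boldsymbol\nu|}$ in absolute value.

If $\boldsymbol\nu$ is not retained, then $2^{-\beta|\boldsymbol\nu_{B'}|}<\sigma(\boldsymbol\nu_{B'})$ for some nonempty $B'$. Summing over the levels outside $B'$ contributes a constant factor. For $|B'|\ge2$, Lemma 2 bounds the remaining sum by $C\delta$. For $|B'|=1$, it is a geometric tail bounded by $C(RS)^{-1/2}$. Thus the omitted levels contribute at most $Ct^C\delta$ per region.

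### C.4 Estimation Error

Put $\xi_{a,\nu}=\widehat\Delta_{a,\nu}-D_\nu\Delta_a$, and define it to be zero when the average is unavailable. Let $P$ be a sum of finitely many distinct $D_\nu$, which is an orthogonal projection, and let $\xi$ be the corresponding sum of the $\xi_{a,\nu}$.

Given $\mathcal F_s$, the variable $\langle g,\xi\rangle$ is either zero or a centered average of $n'$ independent terms $(Pg)(\mathbf U_c)(O-\widehat f)$. Since $|O-\widehat f|\le3$,
$$\mathbb E[\langle g,\xi\rangle\mid\mathcal F_s]=0,\qquad \mathbb E\langle g,\xi\rangle^2\le C\|Pg\|_2^2/S.\tag{7}$$

The random error in (4) is the sum, over nonempty $B'\subseteq B$, of
$$H_{B'}=\sum_{\boldsymbol\nu\text{ retained}}\int g_{\boldsymbol\nu}\prod_{a\in B'}\xi_{a,\nu_a}\,du,\qquad g_{\boldsymbol\nu}=G\prod_{a\notin B'}D_{\nu_a}\Delta_a .$$
By (6), $\|g_{\boldsymbol\nu}\|_\infty\le C2^{-\beta|\boldsymbol\nu_{B\setminus B'}|}$.

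If $|B'|=1$, fix the other levels and apply (7) to the whole sum over the remaining level. Summing over the fixed levels gives $\|H_{B'}\|_{L_2}\le CS^{-1/2}\le C\sqrt R\,\delta$.

Now let $|B'|\ge2$. The $\xi_{a,\nu_a}$ come from independent folds, so the covariance of their tensor product is the tensor product of their covariances. By (7),
$$\mathbb E\Big(\int g\prod_{a\in B'}\xi_{a,\nu_a}\Big)^2\le\frac{C}{S^{|B'|}}\int\Big\{\int g(u)\prod_{a\in B'}D_{\nu_a}(\mathbf u_{c_a},x_a)\,du\Big\}^2\prod_adx_a.\tag{8}$$
Let $K_\nu(y,y')$ equal $2^{M\nu}$ if $y,y'\in[0,1]^M$ lie in the same dyadic cube of level $\nu$, and zero otherwise. Then $|D_\nu|$ is at most a constant times a product of kernels $K_{(\nu-1)_+}$, one for each covariate in the neighborhood.

The inner integral in (8) is therefore at most $C\|g\|_\infty$ times a product, over the covariates $v$ read by $B'$, of
$$\int\prod_{a\text{ reads }v}K_{(\nu_a-1)_+}(y,x_{a,v})\,dy .$$
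Each such factor is a probability density in its own group of variables. It is bounded by $2^{M(\sum_a\nu_a-\max_a\nu_a)}$, where $a$ ranges over the cells that read $v$. The integral of its square obeys the same bound.

Summing $\sum_a\nu_a-\max_a\nu_a$ over $v$ gives exactly $E(\boldsymbol\nu_{B'})$. So (8) is at most $C\|g\|_\infty^2R\,\sigma(\boldsymbol\nu_{B'})^2$. For retained vectors, $\sigma(\boldsymbol\nu_{B'})$ is the minimum that appears in Lemma 2. Minkowski's inequality now gives $\|H_{B'}\|_{L_2}\le C\sqrt R\,\delta$.

### C.5 Overall Order

Let $H_i$ be the sum of these random errors for region $i$, so that $\mathbb EH_i^2\le Ct^CR\delta^2$. We claim that $\mathbb EH_iH_{i'}=0$ when $\mathrm{dist}(i,i')>2t$. In that case the two cones read disjoint sets of covariates.

Expand one term of $H_i$ and one term of $H_{i'}$ in bases. The expectation of each resulting product factorizes over folds. Take a fold from which the first term has a factor $\xi$. There are three cases.

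- If the second term has no such factor from this fold, the expectation vanishes by (7).
- If the two factors belong to different times, condition on $\mathcal F_s$ at the later time and use (7).
- If they belong to the same time $s$, they are uncorrelated given $\mathcal F_s$. Indeed, their covariates are independent, and given the covariates, their responses are independent with local means.

This proves the claim. Hence $\mathbb E(\sum_iH_i)^2\le Ct^CR^2\delta^2$. Together with Sections C.1 and C.3, this gives (5). ∎

## D Proof of Theorem 2

Let $k\le k_0$ maximize (2), and take the set $B$ from Lemma 1. Define
$$h^{-1}=\big\lceil(RS^k)^{1/(2\beta k+Me_k)}\big\rceil,\qquad K=h^{-M},\qquad\tau=c_0h^\beta,$$
where the constant $c_0\le1/2$ will be chosen last. Then
$$\tau^k\ge(c_02^{-\beta})^k\delta,\qquad R(S\tau^2)^kK^{-e_k}\le c_0^2,\qquad h\le S^{-1/(2\beta+MN)}.\tag{9}$$

### D.1 The Environments

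Place $n_B\ge cR$ translates of $B$ in the interior of the grid, at mutual distance at least three. Draw one uniform sign $\theta$, common to all copies. All other signs below are independent across copies. We describe one copy.

Divide $[0,1]^M$ into $K$ cubes of side $h$. The *address* $x$ of a covariate vector lists the cube that contains each region's covariate. For each linked pair $\{a,a'\}\subseteq B$ and each address $y$ on $\mathcal N^*(a)\cap\mathcal N^*(a')$, draw an independent uniform *hidden sign* $s_{\{a,a'\}}(y)$. Put
$$\chi_a(x)=\theta^{\mathbb I(a=o)}\prod_{a'\in B\text{ linked to }a}s_{\{a,a'\}}\big(x|_{\mathcal N^*(a)\cap\mathcal N^*(a')}\big).$$
For any single address $x$ on $\mathcal N^*(B)$, each hidden sign that occurs in these expressions occurs twice. Hence $\prod_{a\in B}\chi_a(x)=\theta$.

Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)$. Let $\Psi_a(u)$ be the product of $\varphi(y/h\bmod1)$ over all scalar coordinates $y$ of the covariates in $\mathcal N^*(a)$.

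Set $t_0=1$. Call $a\in B$ *active* if all of $\mathcal N^*(a)$ is treated at time $t_0$. At that step, each $a\in B$ independently draws and stores a sign $V_a$. Its mean is $\tau\Psi_a(u)\chi_a(x)$ if $a$ is active, and zero otherwise.

At later steps, each region of $B$ copies the signs known to its neighbors in $B$, together with their origins. At time $t_0+k$, region $o$ knows all of them and receives the outcome $\prod_aV_a$. All other outcomes are zero.

We check the assumptions.

*Locality and invariance.* Each state also stores its region's label. Labels are distinct within a neighborhood, so a kernel can sort its neighbors by label before applying the rules above. On inconsistent inputs it takes a fixed default value. The kernels are then permutation invariant, and the number of states is bounded.

*Smoothness.* The function $\Psi_a$ vanishes near the cube boundaries. Derivatives of $\tau\Psi_a\chi_a$ of order $j\le\lceil\beta\rceil$ are bounded by $Cc_0h^{\beta-j}$. Assumption 2 follows for small $c_0$.

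*Overlap.* Every neighborhood is fully treated with probability at least $\ell^{-2}$, independently of the current state. It meets at most one copy of $B$, and after time $t_0$ its state is a function of that copy's signs $(V_a)$. Each sign vector has probability at least $4^{-k}$. Assumption 3 therefore holds for $\kappa\ge4^k\ell^2$.

Under $\pi$, every $a\in B$ is active. Consequently
$$J_\gamma(\pi)=\theta J_0,\qquad J_0=n_B\gamma^{t_0+k}\tau^k\int\prod_{a\in B}\Psi_a\,du .\tag{10}$$
The integral is at least $(\int_0^1\varphi^7)^{7Mk}>0$.

Under the patch design, the centers of the patches are at least $\ell$ apart. An active neighborhood must lie inside a single patch, so $a$ must be the center of that patch. Since $B$ has diameter less than $\ell$, **each copy has at most one active region on each day**.

### D.2 Reduction to Erasures

Condition on all treatments, all covariates and the signs drawn by inactive regions. These are independent of $\theta$ and the hidden signs. The rest of the data is determined by the active $V_a$. Each of these equals $\chi_a(x)$ times an independent sign whose mean lies in $[0,\tau]$.

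We use the strong data-processing inequality of Ahlswede and Gács (1976). It states that if $V$ is a sign $\chi$ multiplied by a sign of mean $\tau'$ that is independent of $(\theta,\chi)$, then $I(\theta;V)\le\tau'^2I(\theta;\chi)$.

Applied conditionally on the other observations $\mathcal O$, it gives
$$I(\theta;V,\mathcal O)\le I(\theta;\mathcal O)+\tau^2I(\theta;\chi\mid\mathcal O).$$
The right side is the information available when $\chi$ is revealed with probability $\tau^2$ and erased otherwise. Make this replacement for each observation in turn.

The revealed values are linear forms over $\mathbb F_2$ in independent uniform bits. Thus $\theta$ remains uniform unless there is a *certificate*, meaning a set of revealed observations whose product is identically $\theta$. It follows that
$$I(\theta;\text{data})\le(\log2)\,\mathbb P(\text{a certificate exists}).\tag{11}$$
For $k=1$, this probability is at most $RS\tau^2\le c_0^2$. We next treat $k\ge2$.

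### D.3 Counting Certificates

Let $d_k=e_k-e_{k-1}$, let $g=d_k-e_{k-1}/(k-1)$, and let $\omega=|\bigcap_{a\in B}\mathcal N^*(a)|$.

**Lemma 3.** We have $S\le K^g$ and $g\le\min\{e_2,(d_k+\omega)/2\}$.

*Proof.* By definition, $RS^j\delta_j^{\,2+Me_j/(\beta j)}=1$ for every $j$. Since $\delta_k\ge\delta_{k-1}$,
$$RS^{k-1}\delta_k^{\,2+Me_{k-1}/\{\beta(k-1)\}}\ge1=RS^k\delta_k^{\,2+Me_k/(\beta k)}.$$
Hence $S\le\delta_k^{-Mg/(\beta k)}$. In particular $g>0$. The first claim follows because $K\ge\delta_k^{-M/(\beta k)}$.

For $k=2$, we have $g=d_2=\omega=e_2$. For $k=3$, we have $\omega\ge1$, and $(d_3,g)$ equals $(3,2)$ on the square grid and $(5,3)$ on the hexagonal grid. The second claim holds in these cases.

For $k\ge4$, note that $d_k\le N\le2e_2$. It then suffices to show that $e_{k-1}/(k-1)\ge d_k/2$. The formulas for $e_j$ give $e_j/j\ge N/2$ for $j\ge3$ on the hexagonal grid and for $j\ge4$ on the square grid. The remaining case is $k=4$ on the square grid, where $5/3\ge3/2$. ∎

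Say that two observations *touch* if they involve a common hidden sign. A minimal certificate is connected under touching. Indeed, the hidden signs cancel within each component, and some component has product $\theta$. In particular, a minimal certificate lies in one copy of $B$, and so its observations come from distinct days.

The *type* of an observation is its active region. Fix a region $v$ with $B_v\ne\emptyset$, and consider the observations in the certificate whose type lies in $B_v$. Partition them into classes according to their address at $v$. The *cost at $v$* is their number minus the number of classes. The *cost* of the certificate is the sum of these costs over $v$.

**Lemma 4.** A minimal certificate with $j$ observations has $j\ge k$ and cost at least $e_k+(j-k)g$.

*Proof.* Let $j_a$ be the number of observations of type $a$. Each hidden sign occurs an even number of times, so $j_a+j_{a'}$ is even for every linked pair. Since $j_o$ is odd and $B$ is connected, every $j_a$ is odd. In particular $j\ge k$.

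Suppose $|B_v|\ge2$. If $a,a'\in B_v$ are linked, their hidden signs are indexed in part by the address at $v$. The same parity argument therefore applies within each class. By the connectivity in Lemma 1, all types in $B_v$ occur with the same parity within a class.

It follows that every class has at least two members, and that some class contains every type in $B_v$. The cost at $v$ is thus at least
$$|B_v|-1+\tfrac12\sum_{a\in B_v}(j_a-1).$$
If $B_v=B$, then touching observations agree at $v$, so there is only one class. The cost at $v$ is then $j-1$, which exceeds the displayed bound by $(j-k)/2$. There are $\omega$ such regions $v$.

Each $a$ belongs to exactly $e(B)-e(B\setminus\{a\})\ge d_k$ of the sets $B_v$ of size at least two. Summing over $v$, the cost is at least $e_k+(j-k)(d_k+\omega)/2$. Now apply Lemma 3. ∎

Given the types, the addresses on distinct days are independent and uniform. A specified pattern of coincidences with cost $y$ has probability at most $K^{-y}$. For bounded $j$, the number of patterns is bounded. Hence, for any fixed $j_0$, the probability that a minimal certificate of size at most $j_0$ exists is at most
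$$CR\sum_{j=k}^{j_0}(S\tau^2)^jK^{-e_k-(j-k)g}\le CR(S\tau^2)^kK^{-e_k}\le Cc_0^2 .$$
Here we used $S\le K^g$ and (9).

A larger minimal certificate contains a tree of $j_0+1$ touching observations. Each new vertex of the tree must match an earlier vertex in $e_2$ address coordinates. Since $S\le K^{e_2}$, the probability that such a tree exists is at most
$$CR(S\tau^2)^{j_0+1}K^{-e_2j_0}\le Cc_0^2\,RS\,h^{2\beta j_0}.$$
Take $j_0=k_0$. By (9), we then have $RS\,h^{2\beta j_0}\le1$.

The constants $C$ do not depend on $c_0$. We can therefore choose $c_0$ so that a certificate exists with probability at most $1/16$.

### D.4 Conclusion

Let $P_+$ and $P_-$ be the laws of the data given $\theta=1$ and $\theta=-1$, averaged over the hidden signs. By (11), $I(\theta;\text{data})\le1/8$. Pinsker's inequality gives
$$\mathrm{TV}(P_+,P_-)\le\sqrt{2I(\theta;\text{data})}\le1/2.$$
Every estimator thus has Bayes risk at least $J_0\{1-\mathrm{TV}(P_+,P_-)\}\ge J_0/2$. Equations (9) and (10) complete the proof. ∎

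## E Proof of Theorem 3

We add a preparatory phase before $t_0$ and change the definition of an active region. The rest of the construction in Appendix D is unchanged.

### E.1 The Preparatory Phase

Attach a row of consecutive regions $v_0=o,v_1,\dots,v_L$ to each copy of $B$. The phase has $2L+1$ rounds. Each round consists of one drawing step followed by two halves of $k+4$ steps. Regions may hold *tokens*, and there are none initially. On the last step of each of the first $L$ rounds, a token is created at every untreated $v_p$ with $1\le p\le L$.

On the drawing step, each token chooses a destination set uniformly from a menu. It also chooses one of the two halves uniformly. During that half it is replaced by copies that travel along fixed shortest paths, one to each destination. At other times it stays where it is. Tokens at the same region merge at the end of the round.

The menus are as follows.

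- In rounds $1,\dots,2L$, a token at $v_p$ chooses between $\{v_{(p-4)_+}\}$ and $\{v_{(p-4)_++3}\}$.
- In the last round, it chooses among the sets $\mathcal N^*(B)\setminus\mathcal N^*(v)$ with $\mathrm{dist}(o,v)\le k+1$.

After round $2L$, all tokens lie in $\{v_0,\dots,v_3\}$. Thus every journey fits into half a round.

A region stores the set of itineraries currently passing through it, in relative coordinates. This takes a bounded number of states. Each random choice is made by the single region holding the token, so Assumption 1 holds.

Let $t_0=O(L)$ be the time just after the last round. Call $a\in B$ active if $\mathcal N^*(a)$ has no token at time $t_0$. All tokens are then erased. If $l\ge C_0L$, we can place $n_B\ge cR/L$ copies of this construction so that no neighborhood meets two of them.

### E.2 Overlap and Exclusion

Under $\pi$ there are never any tokens, so (10) still holds. To verify Assumption 3 up to time $t_0$, we show that under $b$, any given neighborhood is free of tokens at any given time with probability at least $c$.

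Each menu has an option that avoids the neighborhood. In the first menu, the two options are at distance three. In the second, take $v$ to be the center of the neighborhood if that choice is allowed. If it is not, the neighborhood misses $\mathcal N^*(B)$.

Suppose the given time lies between the midpoint and the end of a round. It suffices that the tokens choose avoiding options and the first half, and that no token is created in the neighborhood in that round. For an earlier time, impose these conditions on the preceding round, and require the tokens to choose the second half in the current round. In the first round there are no tokens before its end.

Only tokens that start a round within distance $k+5$ of the center need to comply. Their number is bounded, and each complies with conditional probability bounded below. This proves the claim. The current treatments in the neighborhood all equal one with probability at least $2^{-7}$, independently of the state. After $t_0$, overlap follows as in Section D.1.

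If any token is created in a copy, then at time $t_0$ tokens cover $\mathcal N^*(B)\setminus\mathcal N^*(v)$ for some $v$. Only $a=v$ can then be active. The probability that some copy creates no token on some day is at most $RS2^{-L^2}\le1/16$.

The token process is independent of the covariates, of $\theta$ and of the hidden signs. Include it in the conditioning of Section D.2. By Section D.3, a certificate exists with probability at most $1/16+1/16$. The argument of Section D.4 then gives risk at least $c\gamma^{t_0+k}(R/L)\delta$. ∎

## F Proofs of the Corollaries

**Corollary 1.** For fixed $R$, equation (2) gives
$$\frac1\alpha=\max_{k\ge1}\Big\{\frac2k+\frac M\beta\cdot\frac{e_k}{k^2}\Big\}.$$
On the hexagonal grid, $e_k\le k^2$. This follows from the listed values for $k\le5$ and from $e_k\le6k$ otherwise. Equality holds at $k=2$, so only $k=1,2$ matter.

On the square grid, $e_k\le5k^2/9$. This follows from the listed values for $k\le5$ and from $e_k\le4k-4$ otherwise. Equality holds at $k=3$, so only $k=1,2,3$ matter. Comparing these terms gives the table. ∎

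**Corollary 2.** Apply the theorems with any $\rho>r$. We have $\delta_k=O(\delta_1)$ exactly when
$$2\beta k(k-1)\ge(1+r)Me_k .$$
Two neighborhoods share at most $e_2$ regions, and $(x-1)_+\le\binom x2$ for integers $x\ge0$. Hence $e_k\le e_2\binom k2$. The condition therefore holds for all $k$ if and only if it holds for $k=2$, that is, if $4\beta\ge(1+r)Me_2$.

Finally,
$$a(r)=\min_{k\ge1}\frac{\beta(1+k/r)}{2\beta+Me_k/k}.$$
Since $e_k/k<N$ and $e_k/k\to N$, this tends to $\beta/(2\beta+MN)$ as $r\to\infty$. ∎
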